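\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The Generic Branching Factor of Robust Optimistic Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of optimistic planning against $M$ deterministic models is governed by a branching factor $\kappa$ between $1$ and the number $K$ of actions. We ask how large $\kappa$ can be once coincidences between rewards are excluded. For a single finite model the answer is $1$. With several models, exponentially many plans can remain tied on an open set of rewards. We prove that for almost every discount factor $\gamma$, the largest generic value of $\kappa$ over finite systems is exactly $j\gamma^{j-1}$, where $j=\min(K,M,\lfloor 1/(1-\gamma)\rfloor)$. It is therefore bounded by the horizon, whatever the numbers of states, actions and models. The upper bound also holds for every rational $\gamma$, and rests on a structure theorem valid in arbitrary state spaces. The lower bound applies to every black-box planner that certifies its accuracy.
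\end{abstract}

\section{Introduction}

Optimistic planning controls a system by growing a look-ahead tree from a simulator \citep{HM}. \citet{L18} made it robust to a finite ambiguity set. Consider a state space $\cS$, a set $\A$ of $K\ge2$ actions, a discount factor $\gamma\in(0,1)$ with horizon $H=1/(1-\gamma)$, and $M$ deterministic models $T_m:\cS\times\A\to\cS$ with rewards $r_m(s,a)\in[0,1]$. A reward shared by all models is a special case, and one can always reduce to it by recording $m$ in the state.

Let $R(\pi)\in\R^M$ collect the discounted returns of a sequence $\pi\in\A^\infty$ under the $M$ models. Let $U(i)\in\R^M$ collect the partial returns along a word $i\in\A^d$, seen as a node of depth $d$. The robust values are
\begin{equation}
v_i=\max_{\pi\in i\A^\infty}\min_m R_m(\pi),\qquad v=v_\emptyset .
\end{equation}
Deterministic Robust Optimistic Planning (DROP) gives each leaf the bounds $u_i=\min_m U_m(i)$ and $b_i=u_i+H\gamma^d$, and expands a leaf with the largest $b_i$. Its complexity is measured by
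\begin{equation}
\cN_d=\{i\in\A^d: v_i\ge v-H\gamma^d\},\qquad \kappa=\limsup_{d\to\infty}|\cN_d|^{1/d}\in[1,K].
\end{equation}
Indeed, the nodes expanded at depth $d$ belong to $\cN_d$. Once one of them has been expanded, the difference $\max_i b_i-\max_i u_i$ over the leaves is at most $H\gamma^d$ \citep[Lemma 1 and proof of Theorem 1]{L18}. This difference bounds the simple regret, and the number of expansions that brings it down to $\eps$ satisfies
\begin{equation}\label{eq:cost}
n(\eps)\le 1+\sum_{d:\,H\gamma^d>\eps}|\cN_d| .
\end{equation}

For one finite model, $\kappa>1$ requires an exact tie between optimal actions, which almost any perturbation of the rewards destroys. Is a large \emph{robust} branching factor also an accident? If not, how large can it typically be?

Existing analyses take $\kappa$ as a given parameter, both for one model \citep{HM,BM,BGHV} and for several \citep{L18,L20}. To our knowledge, the only general bound on its robust version is $\kappa\le K$. Recent robust tree searches \citep{Dam,MI} address stochastic models through local robust backups, which is a different problem. Breaking ties by perturbation is a basic tool of smoothed analysis \citep{BV,MO}. Pure strategies in multi-objective discounted problems have been related to expansions in non-integer bases, in connection with decidability \citep{CFW,BHO}. The number of such expansions was studied by \citet{Sid} and \citet{Kem}, among others.

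Our answer is the quantity
\begin{equation}\label{eq:kstar}
\kappa^\star=\max_{1\le j\le\min(K,M)}j\gamma^{j-1}=j^\star\gamma^{j^\star-1},\qquad j^\star=\min(K,M,\lfloor H\rfloor).
\end{equation}
The two expressions agree because $j\gamma\ge j-1$ exactly when $j\le H$. Note that $j^\star/e\le\kappa^\star\le j^\star$, and that $\kappa^\star>1$ exactly when $M\ge2$ and $\gamma>1/2$. We write $\alpha^\star=\log\kappa^\star/\log(1/\gamma)$.

Section \ref{sec:structure} shows, in any state space, that near-optimal robust plans generically end up optimizing one fixed mixture of the models. Section \ref{sec:finite} deduces that generic finite systems have $\kappa\le\kappa^\star$, so that DROP needs $\widetilde O(\eps^{-\alpha^\star})$ expansions. Section \ref{sec:ties} shows that both bounds are attained. ``Almost every'' always refers to Lebesgue measure, and implicit constants may depend on the instance.

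\section{Sensitive models}\label{sec:structure}

In this section the state space and the dynamics are arbitrary. We add an \emph{offset} $c_m$ to the return of each model, or equivalently $(1-\gamma)c_m$ to its rewards:
\[
v(c)=\max_\pi\min_m\,(R_m(\pi)+c_m).
\]
The values $v_i$, the sets $\cN_d$ and $\kappa$ now refer to this problem. The function $v$ is nondecreasing and Lipschitz, and $v(c+s\one)=v(c)+s$. By Rademacher's theorem it has a gradient at almost every $c$, and this gradient lies in the probability simplex $\Delta_M$.

\paragraph{Definition} If $w=\nabla v(c)$ exists, the \textbf{sensitive models} are the elements of $J=\{m:w_m>0\}$.

\paragraph{Definition} Any $w\in\Delta_M$ defines a \textbf{mixture}: the ordinary control problem on joint states $(s_1,\dots,s_M)$ with reward $\sum_m w_mr_m(s_m,a)$. At a node $i$ of depth $t$, its value and the \textbf{gap} of an action $a$ are
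\[
V_w(i)=\max_{\pi\in i\A^\infty}w\cdot R(\pi),\qquad g_w(i,a)=\gamma^{-t}\big(V_w(i)-V_w(ia)\big).
\]
The gap depends on $i$ only through its joint state, and does not involve $c$. Writing $i_{<t}$ for the prefix of length $t$, let
\[
\cP_d(w,\delta,t_0)=\{i\in\A^d: g_w(i_{<t},i_t)\le\delta\text{ for all }t_0\le t<d\}.
\]
The \textbf{tie rate} of the mixture is $\lambda(w)=\inf_{\delta>0}\sup_{t_0}\limsup_d|\cP_d(w,\delta,t_0)|^{1/d}$.

\medskip
The set of return vectors need not be convex, so a robust plan need not be optimal for any mixture. Its tail, however, is nearly so.

\begin{lemma}[Tails of robust plans]\label{lem:tail}
Suppose that $w=\nabla v(c)$ exists. There are $\eps_0>0$ and a sequence $\eta_t\to0$ such that, whenever $0\le\eps\le\eps_0$ and $\min_m(R_m(\pi)+c_m)\ge v(c)-\eps$:
\begin{enumerate}
\item[(i)] $g_w(\pi_{<t},\pi_t)\le\eta_t+\eps\gamma^{-t}$ for all $t$;
\item[(ii)] $R_m(\pi)+c_m\le v(c)+2\eps/w_m$ for all $m\in J$.
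\end{enumerate}
\end{lemma}
\begin{proof}
Changing the tail of a plan has the same effect on its returns as a small change of offsets, which the gradient controls. See Appendix \ref{app:tail}.
\end{proof}

\begin{theorem}[Structure]\label{thm:structure}
For almost every $c$, the gradient $w=\nabla v(c)$ exists and the following holds. For every $\delta>0$ there are $t_0$ and $C$ such that
\begin{equation}\label{eq:structure}
|\cN_d|\le C\,d^2\,\gamma^{(|J|-1)d}\,|\cP_d(w,\delta,t_0)|\qquad\text{for all }d\ge1 .
\end{equation}
In particular, $\kappa\le\gamma^{|J|-1}\lambda(w)$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:tail}, a near-optimal word uses small gaps and balances $|J|$ returns to precision $\gamma^d$. For random offsets, a fixed word is balanced with probability $O(\gamma^{(|J|-1)d})$. Appendix \ref{app:structure} gives the details and handles the dependence of $w$ on $c$.
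\end{proof}

Each additional sensitive model thus multiplies the bound by $\gamma$. Since $\kappa\ge1$ and $\lambda(w)\le K$, at most $1+H\log K$ models are generically sensitive, however large the ambiguity set. Moreover, if every mixture has tie rate $1$, then $\kappa=1$ for almost every $c$.

\citet[Remark 1]{L18} stress that the minimum over models cannot be exchanged with the maximum over plans. In a finite system, the exchange generically becomes exact at a finite depth, provided that the minimum ranges over mixtures.

\begin{property}[Exchange of min and max]\label{prop:exchange}
If $\cS$ is finite and $v$ is differentiable at $c$, then for all large $d$,
\[
v(c)=\max_{i\in\A^d}\ \min_{w'\in\Delta_M}\ \max_{\pi\in i\A^\infty}w'\cdot(R(\pi)+c).
\]
\end{property}
\begin{proof}
There are finitely many gaps, so the small ones vanish. See Appendix \ref{app:exchange}.
\end{proof}

\section{Finite systems}\label{sec:finite}

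We now take $\cS$ finite and bound the tie rate. Any fixed mixture is generically free of ties. But $w$ depends on the rewards, and it can settle precisely where ties occur. We therefore need a statement about all mixtures at once.

Besides the offsets, we add a \emph{bonus} $q_a$ to each action. The rewards become
\[
r_m(s,a)+q_a+(1-\gamma)c_m .
\]
Only $K+M$ numbers are perturbed, while the dynamics and the base rewards are arbitrary. We consider perturbations for which the rewards stay in $[0,1]$, with and without the offsets. Up to rescaling, this is no restriction.

\begin{assumption}[Discount]\label{ass}
Either $\gamma\le1/2$, or $1/\gamma$ is not an algebraic integer.
\end{assumption}
This holds for every rational and every transcendental $\gamma$.

\paragraph{Definition} The \textbf{optimal graph} $G_w$ has the reachable joint states as vertices. Its edges are the actions of zero gap for the mixture $w$, bonuses included.

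\begin{lemma}[Number of ties]\label{lem:ties}
Under Assumption \ref{ass}, almost every $q$ has the following property. For all $w\in\Delta_M$, each vertex of $G_w$ has at most $|\mathrm{supp}\,w|$ outgoing edges that lie on a cycle of $G_w$.
\end{lemma}
\begin{proof}
A tie between $n$ such edges imposes $n-1$ independent equations on $q$, and $w$ has only $|\mathrm{supp}\,w|-1$ free parameters. See Appendix \ref{app:ties}.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\cS$ be finite, let Assumption \ref{ass} hold, and set $p=|\cS|^M+2$. For all dynamics and base rewards, and for almost every $(q,c)$,
\[
|\cN_d|=O\big(d^{p}(\kappa^\star)^d\big),\qquad \kappa\le\kappa^\star,\qquad n(\eps)=O\big(\eps^{-\alpha^\star}\log^{p+1}(1/\eps)\big).
\]
The same bounds hold without perturbation for almost every family of reward tables $(r_1,\dots,r_M)$.
\end{theorem}
\begin{proof}
Combine Theorem \ref{thm:structure} with Lemma \ref{lem:ties}. See Appendix \ref{app:upper}.
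\end{proof}

Table \ref{tab} evaluates these bounds for five actions, as in the driving task of \citet{L18}.

\begin{table}[ht]
\centering
\caption{Upper bounds for $K=5$ and $\gamma=0.9$, computed from \eqref{eq:kstar}.}\label{tab}
\begin{tabular}{lcccccc}\toprule
Number of models & $1$ & $2$ & $3$ & $4$ & $\ge5$ & Using $\kappa\le K$\\ \midrule
Branching factor & $1$ & $1.80$ & $2.43$ & $2.92$ & $3.28$ & $5$\\
Exponent of $1/\eps$ & $0$ & $5.6$ & $8.4$ & $10.2$ & $11.3$ & $15.3$\\ \bottomrule
\end{tabular}
\end{table}

\begin{remark}[On Assumption \ref{ass}]
The statement about $(q,c)$ does require a condition on $\gamma$. Let $\gamma+\gamma^2=1$ and $M=1$. Give reward $3/4$ as long as the actions spell a concatenation of the blocks $122$ and $211$, and $1/4$ forever after. The two blocks collect the same discounted bonus. Hence $\kappa\ge2^{1/3}>\kappa^\star$ for every small $q$.
\end{remark}

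\section{Persistent ties}\label{sec:ties}

Take two actions and two models, each of which prefers a different action. A robust plan should split the discounted time between the actions so that both returns agree. This means solving $\sum_t\gamma^t\one\{\pi_t=1\}=x$ for some $x$, that is, expanding $x$ in base $1/\gamma$. For $\gamma>1/2$ there are typically exponentially many solutions. Perturbing the rewards only moves $x$.

The extremal examples extend this to $j^\star$ actions and models. They have a single state, and are described by a table $\rho_{m,a}=r_m(a)$.

\paragraph{Definition} A black-box planner learns the rewards at a node only by expanding it, and may expand nodes in any order. It \textbf{certifies accuracy $\eps$} if it outputs a number $\bar v\le v+\eps$ that bounds from above the robust value of every system consistent with its observations.

\medskip
DROP certifies accuracy $\eps$ after $n(\eps)$ expansions. Our lower bound also covers planners that observe states, once we append to the state a coordinate $z$ with $z_0=0$ and $z'=(z+a)/(K+1)$, for $a\in\{1,\dots,K\}$. This coordinate leaves the rewards unchanged and gives distinct states to distinct nodes.

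\begin{theorem}[Lower bound]\label{thm:lower}
There is a set $E$ of Hausdorff dimension zero with the following property. Let $K,M\ge2$ and $\gamma\in(1/2,1)\setminus E$. There is a nonempty open set of tables $\rho\in(0,1)^{M\times K}$ in which, almost everywhere:
\begin{enumerate}
\item[(a)] each model taken alone has branching factor $1$;
\item[(b)] the robust problem has $|\cN_d|=\Omega((\kappa^\star)^d)$ and $\kappa=\kappa^\star$;
\item[(c)] every black-box planner needs $\Omega(\eps^{-\alpha^\star})$ expansions to certify accuracy $\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
The optimal plans are the expansions of one point in a simplex. We count near-expansions through the density of a self-similar measure, as \citet{Kem} does in dimension one. See Appendix \ref{app:lower}.
\end{proof}

When $M=1$ or $\gamma\le1/2$, we have $\kappa^\star=1$ and Theorem \ref{thm:upper} is already tight. The set $E$ is not explicit, but an elementary argument covers every discount at the price of a constant.

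\begin{property}[All discounts]\label{prop:all}
For all $K$, $M$ and $\gamma$, there is a nonempty open set of tables each of which has $\kappa\ge\kappa^\star/160$.
\end{property}
\begin{proof}
We play the actions in rounds, in a free order, and correct the imbalance between rounds. See Appendix \ref{app:all}.
\end{proof}

\section{Conclusion}

The generic branching factor of robust planning results from two competing effects. With $j$ sensitive models, up to $j$ actions can stay tied, while keeping the models balanced retains only a fraction $\gamma^{j-1}$ of the plans at each step. For almost every discount, the largest product $\kappa^\star$ is the exact generic worst case over finite systems. On this class DROP is then an optimal certifying black-box planner, up to logarithmic factors.

Our bounds are asymptotic, and the lower bound concerns certification rather than the choice of a good first action. We do not know whether $\kappa^\star$ is attained at every rational discount. We also leave open whether offsets can be dispensed with when all models share their states and a single generic reward table.

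\newpage
\begin{center}\LARGE Supplementary material\end{center}
\appendix

\section{Detailed proofs}

We write $x(\pi)=\sum_t\gamma^te_{\pi_t}\in\R^K$ for the discounted action counts of a sequence, where $(e_a)$ is the canonical basis.

\subsection{Lemma \ref{lem:tail}}\label{app:tail}
\begin{proof}
By differentiability,
\[
\eta_t=\gamma^{-t}\sup_{\|h\|_\infty\le H\gamma^t}|v(c+h)-v(c)-w\cdot h|\longrightarrow0 .
\]
(i) Let $\pi'$ attain $V_w(\pi_{<t})$, and set $h=R(\pi)-R(\pi')$. The two plans share their first $t$ actions, so $\|h\|_\infty\le H\gamma^t$. The plan $\pi'$ with offsets $c+h$ has the same returns as $\pi$ with offsets $c$. Therefore
\[
v(c)-\eps\le v(c+h)\le v(c)+w\cdot h+\eta_t\gamma^t .
\]
This reads $V_w(\pi_{<t})-w\cdot R(\pi)\le\eps+\eta_t\gamma^t$. Since $V_w(\pi_{<t+1})\ge w\cdot R(\pi)$, claim (i) follows.

(ii) For $m\in J$ and $s=2\eps/w_m$, we have $v(c-se_m)=v(c)-2\eps+o(\eps)$. Choose $\eps_0$ so that this is less than $v(c)-\eps$ for all $m\in J$ and $0<\eps\le\eps_0$. If $R_m(\pi)+c_m>v(c)+s$, then $\pi$ still guarantees $v(c)-\eps$ with offsets $c-se_m$, a contradiction. The case $\eps=0$ follows by letting $\eps$ decrease to $0$.
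\end{proof}

\subsection{Theorem \ref{thm:structure}}\label{app:structure}
\begin{proof}
\emph{Balanced words are rare.} Fix a nonempty set $I$ of models and an integer $B$. Call $i\in\A^d$ \emph{$(I,B)$-balanced} if the numbers $U_m(i)+c_m$, $m\in I$, are within $B\gamma^d$ of one another. Let $W_d\subset\A^d$ be nonempty sets that do not depend on $c$.

Draw $c$ uniformly from $[-L,L]^M$. Conditioning on one coordinate in $I$ shows that a given word is balanced with probability at most $(B\gamma^d/L)^{|I|-1}$. By Markov's inequality, the bound
\begin{equation}\label{eq:balanced}
|\{i\in W_d: i\text{ is $(I,B)$-balanced}\}|\le d^2\gamma^{(|I|-1)d}|W_d|
\end{equation}
fails with probability $O(d^{-2})$. By the Borel--Cantelli lemma, and since $L$ is arbitrary, almost every $c$ satisfies \eqref{eq:balanced} for all large $d$.

Apply this to all $I$ and $B$, and to $W_d=\cP_d(w',\delta',t_0)$ for all rational $w'\in\Delta_M$, rational $\delta'>0$ and integers $t_0$. These choices are countable. Fix $c$ outside the resulting null sets and such that $w=\nabla v(c)$ exists.

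\emph{Near-optimal words have balanced prefixes.} It suffices to treat rational $\delta$. Choose $t_0$ with $\eta_t\le\delta/4$ for $t\ge t_0$, and $\ell$ with $H\gamma^\ell\le\delta/4$. A gap is the difference of two maxima of linear forms in $w$ with coefficients in $[0,H]$. It is thus $2H$-Lipschitz in $w$ for the norm $\|\cdot\|_1$, uniformly over nodes. So there is a rational $w'\in\Delta_M$ such that, for all $d$,
\begin{equation}\label{eq:sandwich}
\cP_d(w,\delta/2,t_0)\subset\cP_d(w',3\delta/4,t_0)\subset\cP_d(w,\delta,t_0).
\end{equation}

A node of $\cN_{d+\ell}$ extends to a plan $\pi$ that is $\eps$-optimal for $\eps=H\gamma^{d+\ell}$. For large $d$, Lemma \ref{lem:tail} applies. Part (i) gives $\pi_{<d}\in\cP_d(w,\delta/2,t_0)$. By part (ii), each $R_m(\pi)+c_m$ with $m\in J$ lies in $[v(c)-\eps,\,v(c)+2\eps/w_m]$. Also $0\le R_m(\pi)-U_m(\pi_{<d})\le H\gamma^d$. Hence $\pi_{<d}$ is $(J,B)$-balanced for any integer $B\ge H(2+2/\min_{m\in J}w_m)$.

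By \eqref{eq:balanced} and \eqref{eq:sandwich}, for large $d$,
\[
|\cN_{d+\ell}|\le K^\ell d^2\gamma^{(|J|-1)d}|\cP_d(w,\delta,t_0)| .
\]
Every node has an action of zero gap, so $|\cP_d(w,\delta,t_0)|$ is positive and nondecreasing in $d$. This gives \eqref{eq:structure}. Taking $d$-th roots and then the infimum over $\delta$ gives the bound on $\kappa$.
\end{proof}

\subsection{Property \ref{prop:exchange}}\label{app:exchange}
\begin{proof}
Let $\bar v_i$ be the inner min-max at a node $i$ of depth $d$. Weak duality gives $\bar v_i\ge v_i$, so it suffices to show $\bar v_i\le v(c)$. Restricting $w'$ to the vertices of $\Delta_M$ gives $\bar v_i\le v_i+H\gamma^d$.

The gaps of $w=\nabla v(c)$ take finitely many values. By Lemma \ref{lem:tail}(i) with $\eps=0$, there is $t_0$ such that every optimal plan $\pi$ has zero gaps from time $t_0$ on. Then $V_w(\pi_{<t})$ is constant for $t\ge t_0$, and it tends to $w\cdot R(\pi)$. By part (ii), $w\cdot(R(\pi)+c)=v(c)$. Thus every node $i'$ of depth $t_0$ with $v_{i'}=v(c)$ satisfies $V_w(i')+w\cdot c=v(c)$, and all its descendants have $\bar v_i\le v(c)$.

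The finitely many other nodes of depth $t_0$ have value at most $v(c)-\zeta$ for some $\zeta>0$. Their descendants have $\bar v_i\le v(c)$ as soon as $H\gamma^d\le\zeta$.
\end{proof}

\subsection{Lemma \ref{lem:ties}}\label{app:ties}

The count resembles the classical bound on the number of randomizations in a constrained MDP \citep{Alt}. Here, however, the rewards of different joint states cannot be perturbed separately, so independence of the equations has to be proved.

\begin{proof}
Fix a joint state $\sigma$ and a nonempty set $I$ of models. Fix $n>|I|$ words $h^1,\dots,h^n$ that lead from $\sigma$ back to $\sigma$ and have distinct first letters $a_1,\dots,a_n$. There are countably many such choices. It therefore suffices to show that, for almost every $q$, no $w$ supported in $I$ puts all these closed walks in $G_w$.

Let $\pi^k$ be the periodic repetition of $h^k$. We claim that $x(\pi^1),\dots,x(\pi^n)$ are linearly independent. Their coordinates satisfy
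\[
x_{a_l}(\pi^k)=\frac{F_{kl}(\gamma)}{1-\gamma^{|h^k|}},\qquad F_{kl}(z)=\sum_{t<|h^k|}z^t\,\one\{h^k_t=a_l\}.
\]
Since $F(0)$ is the identity matrix, $\det F$ is an integer polynomial with constant term $1$. It can vanish at $\gamma$ only if $1/\gamma$ is an algebraic integer. If $\gamma\le1/2$, then $F_{kk}(\gamma)\ge1$ and $\sum_{l\ne k}F_{kl}(\gamma)\le\sum_{1\le t<|h^k|}\gamma^t<1$, so $F(\gamma)$ is strictly diagonally dominant. Under Assumption \ref{ass}, $F(\gamma)$ is thus invertible, which proves the claim.

Suppose that all the walks lie in $G_w$. Then each $\pi^k$ is optimal from $\sigma$ for the mixture. Writing $R^\sigma$ for the unperturbed returns from $\sigma$, we get
\[
q\cdot\big(x(\pi^k)-x(\pi^1)\big)=w\cdot\big(R^\sigma(\pi^1)-R^\sigma(\pi^k)\big),\qquad k=2,\dots,n .
\]
By the claim, the left-hand sides define a linear map of $q$ onto $\R^{n-1}$. As $w$ ranges over the probability vectors supported in $I$, the right-hand sides stay in a fixed affine subspace of dimension at most $|I|-1<n-1$. The preimage of this subspace is a null set.
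\end{proof}

\subsection{Theorem \ref{thm:upper}}\label{app:upper}
\begin{proof}
Fix $q$ as in Lemma \ref{lem:ties}. Then fix $c$ as in Theorem \ref{thm:structure}, applied to the rewards $r_m+q$. Take $\delta$ below every positive gap of $w=\nabla v(c)$. From time $t_0$ on, the words of $\cP_d(w,\delta,t_0)$ follow paths of $G_w$.

An edge that lies on no cycle leaves its strongly connected component for good. A path therefore contains fewer than $|\cS|^M$ such edges, and there are at most $(1+dK)^{|\cS|^M}$ choices for their times and actions. Every other step offers at most $j=\min(K,|J|)$ choices. Hence
\[
|\cP_d(w,\delta,t_0)|\le K^{t_0}(1+dK)^{|\cS|^M}j^d .
\]
Since $j\gamma^{|J|-1}\le j\gamma^{j-1}\le\kappa^\star$, inequality \eqref{eq:structure} gives the bound on $|\cN_d|$. The bounds on $\kappa$ and, by \eqref{eq:cost}, on $n(\eps)$ follow.

Each $v_i$ is continuous in the rewards, so the set where the bound on $|\cN_d|$ fails is Borel. By Fubini's theorem it is null in $(q,c)$. Finally, the perturbations form a linear subspace of the space of reward tables. Within the open unit cube, the bad tables meet each translate of this subspace in a null set. By Fubini's theorem again, they form a null set.
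\end{proof}

\subsection{Theorem \ref{thm:lower}}\label{app:lower}

Let $2\le j\le j^\star$, $[j]=\{1,\dots,j\}$, and $\Sigma=\{x\in\R_+^j:\sum_ax_a=H\}$. As $j\le H$, every $x\in\Sigma$ has a coordinate $x_a\ge1$, and then $(x-e_a)/\gamma\in\Sigma$. Iterating gives
\begin{equation}\label{eq:noholes}
\Sigma=\{x(\pi):\pi\in[j]^\infty\}.
\end{equation}
This is the time-sharing argument of \citet{Sor}. Let $\nu$ be the law of $x(\pi)$ when the $\pi_t$ are independent and uniform in $[j]$. The next lemma is proved in Appendix \ref{app:measure}.

\begin{lemma}[Density]\label{lem:density}
There is a set $E$ of Hausdorff dimension zero such that, for $\gamma\in(1/2,1)\setminus E$ and $2\le j\le H$, the measure $\nu$ has a density that is positive almost everywhere on $\Sigma$.
\end{lemma}

We add all algebraic numbers to $E$, so that Assumption \ref{ass} holds outside $E$.

\paragraph{The open set} Consider the table
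\[
\rho^0_{m,a}=\begin{cases}\tfrac14+\tfrac14\one\{a=m\}& m\le j,\ a\le j,\\ \tfrac18& m\le j,\ a>j,\\ \tfrac34& m>j.\end{cases}
\]
For $\rho$ near $\rho^0$, let $Q$ be its upper-left $j\times j$ block, and set
\[
\mu=\frac1{\one^\top Q^{-1}\one},\qquad x^*=H\mu\,Q^{-1}\one,\qquad w^\top=\mu\,\one^\top Q^{-1}.
\]
Then $Qx^*=H\mu\one$ and $w^\top Q=\mu\one^\top$. The coordinates of $x^*$ sum to $H$, and those of $w$ to $1$. At $\rho^0$, both vectors are uniform and $\mu=(j+1)/(4j)$. So there is an open neighbourhood $\mathcal O_j$ of $\rho^0$ on which:
\begin{itemize}
\item $x^*$ and $w$ are positive, and all rewards lie in $(0,4/5)$;
\item $\sum_{m\le j}w_m\rho_{m,a}<\mu$ for all $a>j$;
\item $\rho_{m,a}>\mu$ for all $m>j$ and all $a$.
\end{itemize}
Let $\rho\in\mathcal O_j$. Every plan satisfies $\min_mR_m(\pi)\le\sum_{m\le j}w_mR_m(\pi)\le H\mu$. Conversely,
\begin{equation}\label{eq:near}
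\min_mR_m(\pi)\ge H\mu-\|x(\pi)-x^*\|_1\qquad\text{for }\pi\in[j]^\infty .
\end{equation}
By \eqref{eq:noholes}, it follows that $v=H\mu$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $j=j^\star$ and the set $\mathcal O_j$.

(a) For almost every $\rho$, each row has a unique largest entry. A near-optimal word for that model must play this action at all but a bounded number of final steps.

(b) By Lemma \ref{lem:density} and Lebesgue's differentiation theorem, almost every $x\in\Sigma$ satisfies
\begin{equation}\label{eq:ball}
\liminf_{s\to0}\ s^{-(j-1)}\,\nu\{y:\|y-x\|_1\le s\}>0 .
\end{equation}
If we add a constant $c_m$ to each row $m\le j$, the point $x^*$ becomes the unique solution of $Qx+Hc\in\R\one$ and $\one^\top x=H$. This solution is an affine function of $c$, onto the hyperplane containing $\Sigma$. By Fubini's theorem, \eqref{eq:ball} holds at $x^*$ for almost every $\rho\in\mathcal O_j$.

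For such $\rho$, let $W_d$ be the set of length-$d$ prefixes of the plans $\pi\in[j]^\infty$ with $\|x(\pi)-x^*\|_1\le\gamma^d/10$. Each prefix has probability $j^{-d}$, so
\[
|W_d|\ge j^d\,\nu\{y:\|y-x^*\|_1\le\gamma^d/10\}=\Omega\big(j^d\gamma^{(j-1)d}\big)=\Omega\big((\kappa^\star)^d\big).
\]
By \eqref{eq:near}, each $i\in W_d$ has $v_i\ge v-\gamma^d/10$, so $W_d\subset\cN_d$. Theorem \ref{thm:upper} gives the reverse bound on $\kappa$.

(c) We use the standard adversary argument for best-first search \citep{DP}. Rewards are below $4/5$, so every $i\in W_d$ has
\[
b_i\ge v_i+H\gamma^d/5\ge v+\gamma^d/10 .
\]
Suppose that the planner expands neither $i$ nor any of its descendants. Setting all rewards in this subtree to $1$ gives a system that is consistent with the observations and has robust value at least $b_i$. If $\gamma^d/10>\eps$, the planner thus cannot certify accuracy $\eps$. The subtrees are disjoint, so at least $|W_d|$ expansions are needed. The largest such $d$ gives $\Omega(\eps^{-\alpha^\star})$.
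\end{proof}

\subsection{Property \ref{prop:all}}\label{app:all}
\begin{proof}
If $j^\star<160$, the claim follows from $\kappa\ge1$. Otherwise let $j=\lfloor j^\star/24\rfloor$ and $L=4j$, so that $\gamma^L\ge1-L/H\ge5/6$. Call $y\in\R^j$ \emph{level} if its coordinates sum to $H$ and differ by at most $4$. Shrink $\mathcal O_j$ so that $x^*$ is level.

Let $y$ be level. The numbers $y_a-H/j+4$ lie in $[0,8]$ and sum to $L$. Round each up or down to an integer $n_a$, keeping the sum equal to $L$. Take any word of length $L$ with $n_a$ occurrences of each action $a$. Its discounted counts $z_a$ lie in $[\gamma^Ln_a,n_a]$ and sum to $H(1-\gamma^L)$. The coordinates of $y'=\gamma^{-L}(y-z)$ therefore sum to $H$ and differ by at most $\frac65(2+\frac86)=4$. So $y'$ is level. The number of such words is
\[
\frac{L!}{\prod_an_a!}\ge\frac{(L/e)^L}{8^L}=\Big(\frac j{2e}\Big)^L .
\]
Iterate from $y=x^*$. Level vectors are bounded, so every resulting plan has $x(\pi)=x^*$, and is optimal by \eqref{eq:near}. Thus $\kappa\ge j/(2e)\ge j^\star/160\ge\kappa^\star/160$.
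\end{proof}

\section{The self-similar measure}\label{app:measure}

The absolute continuity in Lemma \ref{lem:density} is not new. It is due to \citet{Shm} for $j=2$ and to \citet{SS} for $j=3$. \citet{Sol} treats the tetrahedron and notes that the argument extends to higher dimensions. For completeness we give a proof for every $j$, using Shmerkin's convolution method and Hochman's use of symmetry. It relies on two results.

\begin{itemize}
\item \citet[Theorem 1.10]{Hoch}. Consider a finite system of contracting similarities of $\R^D$ that depends real-analytically on a parameter in a compact interval. Assume that its linear parts act irreducibly, and that no two distinct infinite index sequences code the same point for all parameters. Then, outside a zero-dimensional set of parameters, each of its self-similar measures has lower Hausdorff dimension equal to the minimum of $D$ and its similarity dimension.
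\item \citet[Proposition 2.3]{Shm}, after Erd\H{o}s and Kahane. For $\theta\in(0,1)$ outside a zero-dimensional set, the following holds. If the $X_t$ are i.i.d.\ non-constant Bernoulli variables, the Fourier transform of the law of $\sum_t\theta^tX_t$ is $O(|\xi|^{-\beta})$ for some $\beta>0$.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:density}]
Translate $\nu$ to the space $Y=\one^\perp\subset\R^j$ by replacing $e_a$ with $f_a=e_a-\one/j$. For $k\ge2$, write $\nu=\nu'*\nu''$, where $\nu''$ collects the times $t\equiv k-1\pmod k$ and $\nu'$ the others.

\emph{Dimension of $\nu'$.} This measure is invariant under permutations of the coordinates. It is therefore the uniform self-similar measure of the maps
\[
y\mapsto\gamma^kO_uy+\sum_{t<k-1}\gamma^tf_{u_t},\qquad u\in[j]^{k-1},
\]
for any choice of permutation matrices $O_u$. Choose them to generate the symmetric group, which acts irreducibly on $Y$.

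An index sequence $(u^l)_{l\ge0}$ codes the point $\sum_l\sum_{t<k-1}\gamma^{kl+t}f_{\tilde u^l_t}$, where $\tilde u^l$ is $u^l$ relabelled by $O_{u^0}\cdots O_{u^{l-1}}$. This relabelling of sequences is injective, so distinct sequences give distinct power series in $\gamma$. The similarity dimension is $(1-1/k)\log j/\log(1/\gamma)$. By Hochman's theorem, outside a zero-dimensional set of $\gamma$, the measure $\nu'$ has dimension $j-1$ whenever this number exceeds $j-1$.

\emph{Fourier decay of $\nu''$.} Choose $p_0\in(0,1)$ with $p_0(1-p_0)=j^{-2}$. For real $\phi_1,\dots,\phi_j$ and any $a\ne b$,
\[
\Big|\frac1j\sum_le^{\mathrm i\phi_l}\Big|^2=1-\frac4{j^2}\sum_{l<l'}\sin^2\frac{\phi_l-\phi_{l'}}2\le\big|p_0+(1-p_0)e^{\mathrm i(\phi_a-\phi_b)}\big|^2 .
\]
Every $\xi\in Y$ has two coordinates with $\xi_a-\xi_b\ge\|\xi\|_\infty$. Apply the inequality to each factor of the product formula for $\widehat{\nu''}(\xi)$. The second result, with $\theta=\gamma^k$, gives $|\widehat{\nu''}(\xi)|=O(\|\xi\|^{-\beta})$ outside a zero-dimensional set of $\gamma$.

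\emph{Absolute continuity.} Let $E$ be the union of these exceptional sets over all $j$, all $k$ and a countable cover of $(0,1)$ by compact intervals. Fix $\gamma$ and $j$ as in the lemma. Since $j\gamma^{j-1}\ge2\gamma>1$, both conclusions above hold for some large $k$.

Choose $s\in(0,j-1)$ with $j-1-s\le2\beta$. By Egorov's theorem, $\nu'$ has restrictions $\nu_1$ of mass arbitrarily close to $1$ and of finite $s$-energy, that is,
\[
\int_Y|\widehat{\nu_1}(\xi)|^2\,\|\xi\|^{s-(j-1)}\,d\xi<\infty .
\]
Each $\nu_1*\nu''$ then has a square-integrable Fourier transform, hence a density. So $\nu$ is absolutely continuous.

\emph{Positivity.} Return to $\Sigma$, and let $Z$ be the set where the density is positive. For $i\in[j]^d$, let $\varphi_i(y)=\sum_{t<d}\gamma^te_{i_t}+\gamma^dy$. Since $\nu\ge j^{-d}\,\nu\circ\varphi_i^{-1}$, we have $\varphi_i(Z)\subset Z$ up to a null set. By \eqref{eq:noholes}, for every $d$, each $x\in\Sigma$ lies in some $\varphi_i(\Sigma)$. Thus $Z$ fills a fixed positive fraction of the ball of radius $\gamma^d\,\mathrm{diam}\,\Sigma$ around $x$. So $\Sigma\setminus Z$ has no Lebesgue density point, and is null.
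\end{proof}

\end{document}
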